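\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Alg}{\mathrm{Alg}}
\newcommand{\Best}{\mathrm{Best}}

\title{Greedy Selection under a Compute Budget:\\ A Sharp Logarithmic Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much computation early elimination can save in the search for a large final value among independent random walks. Uniformly over all increment laws and horizons, an adaptive algorithm with the budget of $B$ full trajectories is asymptotically no better than Best-of-$B\log B$. This bound is attained: for light-tailed increments and long horizons, greedy selection with one explicit schedule has asymptotically the same output law as Best-of-$B\log B$. For arbitrary increment laws, greedy halving matches every adaptive algorithm at $O(\log\log B)$ times its budget, and no fixed schedule achieves a smaller order. A logarithmic ceiling on the saving persists for dependent increments with short memory.
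\end{abstract}

\section{Related Work}

Speculative Rejection \cite{sun} accelerates Best-of-$N$ decoding by repeatedly discarding the responses with the lowest partial rewards. Yang \cite{yang} modeled these rewards as processes with independent increments and proved that, once the numbers of survivors are prescribed, it is optimal to keep the current leaders. That result does not say how many to keep, whether a prescribed schedule can compete with adaptive allocation, or how much is saved over Best-of-$N$. We answer these three questions for identically distributed increments. Recent work on adaptive Best-of-$N$, such as \cite{jxf}, chooses the number of \emph{complete} responses, and the analyses of successive halving in \cite{kks,jt} concern the gaps between a given set of arms.

The ratio of success probability to expected cost is the standard measure of a restart policy \cite{lsz,dtw,streeter}. Streeter \cite{streeter} treats policies that observe the run so far, and our Proposition~\ref{prop:upper} is a fixed-budget form of that principle. These works characterize optimal policies. Our concern is the size of the optimal ratio, and we know of no earlier logarithmic bound on the saving that holds for every random walk. Theorem~\ref{thm:halving} is in the spirit of the universal restart sequence of Luby, Sinclair and Zuckerman \cite{lsz}, whose overhead is logarithmic.

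The closest exact results concern search among sequences of two hidden types. There it is optimal to abandon a sequence once its likelihood ratio falls below one \cite{lai,ck}. Our processes have no hidden type, but a light-tailed walk conditioned to finish high initially resembles a tilted walk. We borrow the likelihood-ratio rule through this resemblance, which we quantify by Csisz\'ar's entropy argument \cite{csiszar}. The constant in Theorem~\ref{thm:large} is known from sequential testing \cite{lorden}. The general ceiling uses no tilting. It combines Doob's maximal inequality with time reversal, a classical device of fluctuation theory \cite{feller}.

\section{Problem Setting}

Let $X_1,X_2,\ldots$ be independent copies of
\[
X(t)=\xi_1+\cdots+\xi_t,\qquad t=0,\ldots,T,
\]
where the $\xi_j$ are i.i.d.\ with an arbitrary law $\mu$ on $\mathbb R$. Logarithms are natural unless a base is shown.

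\begin{definition}[Budgeted Algorithm]
A \emph{query} reveals the next increment of one unfinished process. An algorithm with \emph{budget} $B$ makes at most $BT$ queries. Each may depend on $\mu$, on all earlier answers and on an independent random seed. Its value $\Alg$ is the largest $X_i(T)$ among the processes it finishes, or $-\infty$ if there are none.
\end{definition}

Processes may thus be started, paused and resumed at will. The baseline $\Best_N=\max_{i\le N}X_i(T)$ has budget $N$.

\begin{definition}[Schedule and Greedy Selection]
A \emph{schedule} is a sequence of integers $n_1\ge\cdots\ge n_T\ge1$, and its budget is $T^{-1}\sum_t n_t$. An algorithm \emph{follows} it if it starts $n_1$ processes and retains $n_{t+1}$ of the survivors after each step $t<T$. The \emph{greedy} algorithm $\Alg^*$ retains those with the largest current values.
\end{definition}

We compare algorithms at every level $x\in\mathbb R$, and write
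\[
A=\{X(T)>x\},\qquad p=p(x)=\PP(A),\qquad \rho(p)=p\log(e/p).
\]
The function $\rho$ is increasing and concave on $[0,1]$, with $\rho(0)=0$. Levels with $p=0$ are trivial and are ignored. We call $\mu$ \emph{light-tailed} if it has finite positive variance and $\E e^{\theta_0\xi_1}<\infty$ for some $\theta_0>0$. In that case, for $0\le\theta<\theta_0$, put
\[
\Lambda(\theta)=\log\E e^{\theta\xi_1},\qquad I(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta).
\]

\section{Stopping Rules and Time Reversal}

We first reduce the problem to a single process. The propositions of this section are proved in the appendix.

\begin{definition}[Rule, Efficiency and Gain]
A \emph{rule} is a stopping time $\tau\in\{1,\ldots,T\}$ of $X$. Its success probability is $s(\tau)=\PP(\{\tau=T\}\cap A)$ and its \emph{efficiency} is $Ts(\tau)/\E\tau$. Let $\gamma=\gamma(x)$ be the supremum of the efficiencies of all rules. The \emph{gain} is $\gamma/p$.
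\end{definition}

The rule $\tau=T$ used by Best-of-$N$ has efficiency $p$, and $p\le\gamma\le1$. The next statement is what the coupling of \cite{yang} gives for tail probabilities.

\begin{proposition}[Greedy Dominance, \cite{yang}]\label{prop:greedy}
If $\Alg$ and $\Alg^*$ follow the same schedule, then $\PP(\Alg>x)\le\PP(\Alg^*>x)$ for all $x$.
\end{proposition}

\begin{proposition}[Rules Bound Algorithms]\label{prop:upper}
Every algorithm with budget $B$ satisfies $\PP(\Alg>x)\le B\gamma$. If $\gamma<1$, it also satisfies
\[
\PP(\Alg>x)\le 1-\exp\Big(-\frac{B\gamma}{1-\gamma}\Big).
\]
\end{proposition}

\begin{proposition}[Greedy Implements Rules]\label{prop:implement}
Let $\varepsilon>0$ and $\kappa=\log(1+\varepsilon)-\varepsilon/(1+\varepsilon)>0$. Suppose a rule $\tau$, an integer $N$ and a schedule satisfy $n_t\ge(1+\varepsilon)N\,\PP(\tau\ge t)$ for all $t$. Then
\[
\PP(\Alg^*>x)\ge 1-e^{-Ns(\tau)}-\kappa^{-1}e^{-\kappa n_T}.
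\]
\end{proposition}

The next two propositions hold for every $\mu$ and are the main new tools. The first is proved by reading a trajectory from its end. The second is proved by moving failed attempts from the front of a trajectory to its middle.

\begin{proposition}[Reversal Inequality]\label{prop:reversal}
Let $M_t=\PP(A\mid\xi_1,\ldots,\xi_t)$. For every $1\le m\le T$,
\[
\gamma\le\frac Tm\,\E\max_{0\le t<m}M_t .
\]
\end{proposition}

\begin{proposition}[Late Elimination]\label{prop:late}
There is a rule with efficiency at least $\gamma/13$ and
\[
\E\tau\ge \frac{T}{60\log(e/p)}.
\]
\end{proposition}

The optimal schedule will have the decreasing profile
\[
g(u)=\int_u^\infty\frac{e^{-v/8}}{\sqrt{2\pi v^3}}\,dv,
\qquad\text{for which}\qquad
\int_0^\infty g(u)\,du=\int_0^\infty\frac{e^{-v/8}}{\sqrt{2\pi v}}\,dv=2 .
\]

\begin{proposition}[Barrier Rule]\label{prop:barrier}
Fix a light-tailed $\mu$ and $a\in(0,1)$. Let $L\to\infty$ and $T/L\to\infty$, and let $x$ vary so that $\log(1/p)\sim L$. Then eventually there is a rule with
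\[
s(\tau)\ge(1-e^{-a}-a^2)\,p,\qquad
\PP(\tau\ge t)\le ae^{a}\big(g(2Lt/T)+L^{-2}\big)\quad(1\le t\le T).
\]
\end{proposition}

\section{Main Results}

We use two elementary facts throughout. For $y,\eta\ge0$, and uniformly in $x$ as $N\to\infty$,
\begin{equation}\label{eq:elem}
e^{-y}-e^{-(1+\eta)y}\le\eta,\qquad
0\le \PP(\Best_N>x)-(1-e^{-Np})=o(1).
\end{equation}

\begin{theorem}[Logarithmic Ceiling]\label{thm:ceiling}
For every $\mu$, $T$ and $x$, the gain is at most $1+\log(1/p)$. For each $p\in(0,1)$, some $\mu$, $T$ and $x$ have gain greater than $\log(1/p)$. Moreover, as $B\to\infty$, every algorithm with budget $B$ satisfies
\begin{equation}\label{eq:ceiling}
\PP(\Alg>x)\le\PP\big(\Best_{\lceil B\log B\rceil}>x\big)+O\Big(\frac{\log\log B}{\log B}\Big),
\end{equation}
uniformly in $\mu$, $T$, $x$ and the algorithm.
\end{theorem}

\begin{proof}
The martingale $M$ has mean $p$ and values in $[0,1]$. Proposition~\ref{prop:reversal} with $m=T$ and Doob's inequality give
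\[
\gamma\le\int_0^1\min(1,p/\lambda)\,d\lambda=\rho(p).
\]

For sharpness, let $\xi_j$ equal $0$ with probability $q=p^{1/T}$ and $-1$ otherwise, and take $x=-1/2$. Stopping at the first $-1$ gives $s(\tau)=p$ and $\E\tau=(1-p)/(1-q)$. The gain is at least $T(1-q)/(1-p)$, which tends to $\log(1/p)/(1-p)$ as $T\to\infty$.

To prove \eqref{eq:ceiling}, put $L=\log B$. If $p\le1/(BL^2)$, then $\PP(\Alg>x)\le B\rho(p)=O(1/L)$. If $p\ge1/B$, then $\PP(\Best_{\lceil BL\rceil}>x)\ge1-1/B$. In the remaining range,
\[
\frac{B\gamma}{1-\gamma}\le\frac{Bp\,(L+2\log L+1)}{1-(L+1)/B}=\Big(1+O\Big(\frac{\log L}{L}\Big)\Big)BLp,
\]
and Proposition~\ref{prop:upper} and \eqref{eq:elem} finish the proof.
\end{proof}

The same bound applies to the identification problem posed in \cite{yang}. Whatever the increment law, finding the winner with constant probability requires reading an $\Omega(1/\log N)$ fraction of all increments.

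\begin{corollary}\label{cor:argmax}
Suppose that $X(T)$ has no atoms and only $N\ge2$ processes are available. An algorithm with budget $B\ge1$ finishes the process with the largest final value with probability at most $(B+1)\log(eN)/N$.
\end{corollary}

Greedy selection attains \eqref{eq:ceiling}, including the constant in front of $B\log B$. It needs no knowledge of $\mu$ or $x$ to do so.

\begin{theorem}[Optimal Schedule]\label{thm:schedule}
Fix a light-tailed $\mu$, and let $B\to\infty$ with $T/\log B\to\infty$. The schedule
\[
n_t=\Big\lceil B\log B\cdot g\Big(\frac{2t\log B}{T}\Big)+\frac{B}{\log B}\Big\rceil
\]
has budget at most $(1+o(1))B$, and
\[
\sup_x\big|\PP(\Alg^*>x)-\PP(\Best_{\lceil B\log B\rceil}>x)\big|\longrightarrow0 .
\]
In particular, no algorithm with budget $(1+o(1))B$ beats it by more than $o(1)$ at any level.
\end{theorem}

\begin{proof}
Put $L=\log B$. Since $g$ decreases and has integral $2$, the budget is at most $B+B/L+1$. The upper bound on $\PP(\Alg^*>x)$ follows from \eqref{eq:ceiling} and \eqref{eq:elem}.

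It suffices to prove the lower bound along an arbitrary sequence of levels. It is trivial when $p\le1/(BL^2)$. When $p\ge L^2/B$, Proposition~\ref{prop:greedy} gives $\PP(\Alg^*>x)\ge\PP(\Best_{n_T}>x)\ge1-e^{-L}$. Otherwise $\log(1/p)\sim L$. Apply Proposition~\ref{prop:implement} to the rule of Proposition~\ref{prop:barrier}, with $\varepsilon=a$ and $N=\lfloor BL/((1+a)ae^a)\rfloor$. As $n_T\to\infty$, for small fixed $a$ we obtain
\[
\PP(\Alg^*>x)\ge1-e^{-c_aBLp}-o(1),\qquad c_a=\frac{1-e^{-a}-a^2}{(1+a)ae^a}.
\]
Since $c_a\to1$ as $a\to0$, the claim follows from \eqref{eq:elem}.
\end{proof}

For general $\mu$ the gain can be much smaller than $\log B$, and the best schedule depends on $\mu$. Nevertheless, one schedule is nearly optimal for all laws at once.

\begin{theorem}[Universality of Halving]\label{thm:halving}
\leavevmode
\begin{itemize}
\item[(a)] Let $B\ge8$, $n=\lceil13000B\rceil$ and $J=\lceil\log_2\log B\rceil$. The halving schedule
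\[
n_t=n\,2^{\min\{J,\lfloor\log_2(T/t)\rfloor\}}
\]
has budget at most $n(1+J/2)=O(B\log\log B)$. For every $\mu$, $T$, $x$ and every algorithm with budget $B$,
\[
\PP(\Alg^*>x)\ge\PP(\Alg>x)-1/B .
\]
\item[(b)] Let $B$ be sufficiently large and $T\ge\log B$. Suppose a schedule satisfies $\PP(\Alg^*>x)\ge\PP(\Alg>x)-1/4$ for every $\mu$, $x$ and every algorithm with budget $B$. Then its budget is at least $\frac1{50}B\log\log B$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (a)]
We have $\sum_tn_t=nT+n\sum_{j=1}^J2^{j-1}\lfloor T/2^j\rfloor\le nT(1+J/2)$. If $p\le B^{-3}$, then $\PP(\Alg>x)\le B\rho(B^{-3})\le1/B$ and we are done.

Otherwise $\log(e/p)\le4\log B$. Proposition~\ref{prop:late} gives a rule with efficiency at least $\gamma/13$ and mean $\ell\ge T/(240\log B)$. Put $N=\lceil26BT/\ell\rceil\le27BT/\ell$. Then $Ns(\tau)\ge2B\gamma$, and by Markov's inequality
\[
2N\,\PP(\tau\ge t)\le54B\min\{240\log B,\;T/t\}\le n\min\{\log B,\;T/(2t)\}\le n_t .
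\]
Proposition~\ref{prop:implement} with $\varepsilon=1$ yields $\PP(\Alg^*>x)\ge1-e^{-2B\gamma}-e^{-B}$. If $\gamma>1/2$, this is at least $1-1/B$. If $\gamma\le1/2$, then $\PP(\Alg>x)\le1-e^{-2B\gamma}$ by Proposition~\ref{prop:upper}.
\end{proof}

We close with two complements. The first gives the exact answer when the budget is exponential in the horizon, a case that Theorem~\ref{thm:schedule} excludes.

\begin{theorem}[Exponential Budgets]\label{thm:large}
Fix a light-tailed $\mu$ and $\theta\in(0,\theta_0)$, and let $T\to\infty$ with $(\log B)/T\to I(\theta)$. For the walk continued to all times, put
\[
R_k=e^{\theta X(k)-k\Lambda(\theta)},\quad
\zeta=\min\{k\ge1:R_k\le1\},\quad
H=\exp\Big(-\sum_{k\ge1}\frac{\E\min(1,R_k)}{k}\Big).
\]
Then $H>0$. Uniformly over levels and over algorithms with budget $B$,
\[
\PP(\Alg>x)\le\PP(\Best_{\lceil HTB\rceil}>x)+o(1).
\]
The schedule $n_t=\lceil BT\,\PP(\zeta\ge t)/\E\zeta+B/T\rceil$ has budget at most $(1+o(1))B$, and its greedy algorithm attains this bound up to $o(1)$, uniformly in $x$.
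\end{theorem}

The second shows that a logarithmic ceiling does not require independent increments.

\begin{theorem}[Short Memory]\label{thm:mixing}
Let $\xi_j=f(Z_j)$, where $(Z_j)$ is a stationary sequence of tokens, and let each query reveal a token. Suppose that, for some $c\ge1$ and integer $d\ge0$,
\[
c^{-1}\PP(E)\PP(F)\le\PP(E\cap F)\le c\,\PP(E)\PP(F)
\]
for all $k$, all $E\in\sigma(Z_j:j\le k)$ and all $F\in\sigma(Z_j:j>k+d)$. If $d>0$, suppose also that $|f|\le1$. Then every algorithm with budget $B$ satisfies
\[
\PP(\Alg>x)\le c^2(c+d)\,B\,\rho\big(p(x-2d)\big).
\]
\end{theorem}

Every stationary, irreducible, aperiodic Markov chain on a finite set satisfies the mixing hypothesis, with $c$ and $d$ independent of $T$. The remaining proofs are in the appendix.

\section{Discussion}

In the random walk model, elimination is worth at most one logarithm of the budget, and for light tails and long horizons greedy selection collects all of it. The schedule that does so is strongly front-loaded. Its population falls like $t^{-1/2}$ until time about $T/\log B$, and then falls exponentially to a small floor. The halving schedule instead keeps the stored length $tn_t$ below $nT$, as Speculative Rejection does when it discards half of its batch each time memory fills. Theorem~\ref{thm:halving} therefore gives that design a guarantee for every increment law, against competitors that know the law. We have not optimized its constants, and we give no rate of convergence in Theorem~\ref{thm:schedule}.

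The ceiling need not be attained. If the increments are Bernoulli with mean $\eta/T$ and $x=0$, Wald's identity gives $s(\tau)\le\eta\,\E\tau/T$. The gain is then at most $\eta/(1-e^{-\eta})$, which is close to $1$ for small $\eta$. On the other hand, the ceiling fails without some homogeneity in time. If only the first increment is random, stopping every failure after one step gives gain $T/(1+(T-1)p)$.

These results qualify the suggestion in \cite{yang} that rewards with nearly independent increments are favorable for speculative rejection. Independence makes the greedy choice correct, but stationarity and short memory limit what any choice can achieve. For instance, at $p=1/3840$ the gain is below $10$ for every random walk. (The factors of $16$ to $32$ reported in \cite{sun} count accelerators, so they also reflect hardware utilization.) Savings of larger order than a logarithm must come from outside this model, for example from early tokens that carry extra information, from long memory, or from copying promising prefixes as in beam search.

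\appendix
\section{Omitted Proofs and Comments}

\subsection{Proof for Proposition~\ref{prop:greedy}}

We recall the coupling of \cite{yang}. Suppose that before step $t$, for each $j\le n_t$, the $j$-th largest survivor of $\Alg^*$ is at least as high as the $j$-th largest survivor of $\Alg$. Give these two processes the same fresh increment, independently for different $j$. Each algorithm keeps its law. The comparison survives the step, because order statistics are monotone in each coordinate. It also survives the elimination, because the $j$-th largest member of a subset is at most the $j$-th largest member of the whole set. Hence $\Alg\le\Alg^*$ in the coupling. \qed

\subsection{Proof for Proposition~\ref{prop:upper}}\label{app:upper}

Let $\tau_i$ be the number of queries made to process $i$. Given the seed and all the other processes, $\tau_i$ is either identically zero or a rule for $X_i$. Thus
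\[
\PP(\tau_i=T,\ X_i(T)>x)\le\gamma\,\E\tau_i/T .
\]
Summing over $i$ proves the first bound. This part uses only the independence of different processes.

For the second bound, put $\lambda=\gamma/(T(1-\gamma))$ and define
\[
u_T(y)=\mathbf 1\{y\le x\},\qquad u_t(y)=\min\{1,\;e^\lambda\,\E u_{t+1}(y+\xi_1)\}\quad(0\le t<T).
\]
Let $F_\tau$ be the complement of $\{\tau=T\}\cap A$. Backward induction gives $e^\lambda\E u_1(\xi_1)=\inf_\tau\E[e^{\lambda\tau};F_\tau]$. Every rule has $\E\tau\ge Ts/\gamma$, where $s=s(\tau)$, so
\[
\E[e^{\lambda\tau};F_\tau]\ge1-s+\lambda(\E\tau-Ts)\ge1 .
\]
Hence $u_0(0)=1$.

Let $t_i(k)$ count the queries to process $i$ among the first $k$ queries, and put
\[
Y_k=e^{\lambda k}\prod_i u_{t_i(k)}\big(X_i(t_i(k))\big).
\]
Untouched processes contribute the factor $1$. Since $u_t(y)\le e^\lambda\E u_{t+1}(y+\xi_1)$, the process $Y$ is a submartingale. Finally, $Y_0=1$ and $Y_{\lfloor BT\rfloor}\le e^{\lambda BT}\mathbf 1\{\Alg\le x\}$, so $\PP(\Alg\le x)\ge e^{-\lambda BT}$. \qed

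\subsection{Proof for Proposition~\ref{prop:implement}}

Apply $\tau$ to each of the first $N$ processes, and let $N_t$ count those with $\tau\ge t$. Consider an algorithm that follows the schedule and gives priority to those of the $N$ processes that have not stopped. If $N_t\le n_t$ for all $t$, it finishes every process on which the rule succeeds. There is such a process with probability at least $1-e^{-Ns(\tau)}$.

For each value $k$ taken by the schedule, let $t(k)$ be the first time with $n_t=k$. As $N_t$ is nonincreasing, an overflow implies $N_{t(k)}\ge k+1$ for some $k$. This binomial variable has mean at most $k/(1+\varepsilon)$, so
\[
\PP(N_{t(k)}\ge k+1)\le(1+\varepsilon)^{-(k+1)}e^{\varepsilon k/(1+\varepsilon)}\le e^{-\kappa(k+1)} .
\]
The sum over $k\ge n_T$ is at most $\kappa^{-1}e^{-\kappa n_T}$. Proposition~\ref{prop:greedy} transfers the bound to $\Alg^*$. \qed

\subsection{Proof for Proposition~\ref{prop:reversal}}\label{app:reversal}

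Fix a rule $\tau$. Call a word of $t<T$ increments \emph{live} if $\tau>t$ on trajectories that begin with it. Every prefix of a live word is live, and so is the empty word. Read the trajectory from its end by setting
\[
W_t=(\xi_{T-t+1},\ldots,\xi_T),\qquad \widetilde M_t=\PP(A\mid W_t).
\]
Since $A$ is invariant under permutations of the increments, the process $\widetilde M$ has the same law as $M$. For the same reason, for every $t<T$,
\begin{equation}\label{eq:live}
s(\tau)\le\E[M_t;\tau>t]=\E[\widetilde M_t;\ W_t\text{ is live}].
\end{equation}

Fix $\lambda>0$ and let $\sigma$ be the first $j\ge0$ with $\widetilde M_j>\lambda$, or $\infty$ if there is none. Suppose that $W_t$ is live and $\widetilde M_t>\lambda$. Then $\sigma=j$ for some $j\le t$, and the prefix $(\xi_{T-t+1},\ldots,\xi_{T-j})$ of $W_t$ is live. This prefix has length $t-j$ and is independent of $W_j$, which determines the event $\{\sigma=j\}$. Therefore
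\begin{equation}\label{eq:occupation}
\sum_{t<m}\PP(W_t\text{ is live},\ \widetilde M_t>\lambda)
\le\sum_{j<m}\PP(\sigma=j)\sum_{t\ge j}\PP(\tau>t-j)
=\E\tau\cdot\PP\Big(\max_{t<m}\widetilde M_t>\lambda\Big).
\end{equation}
Integrating over $\lambda$ and using \eqref{eq:live} gives $m\,s(\tau)\le\E\tau\cdot\E\max_{t<m}M_t$. \qed

\subsection{Proof for Proposition~\ref{prop:late}}

We use the following form of the entropy argument in \cite{csiszar}.

\begin{lemma}\label{lem:blocks}
Let $Q$ be an exchangeable law on $\mathbb R^n$ whose density with respect to a product law $\nu^{\otimes n}$ is at most $e^K$. For $1\le m\le n$, the law of its first $m$ coordinates is within total variation distance $\sqrt{K/(2\lfloor n/m\rfloor)}$ of $\nu^{\otimes m}$.
\end{lemma}

\begin{proof}
The relative entropy of $Q$ is at most $K$. Relative entropy with respect to a product law is superadditive over disjoint blocks of coordinates. There are $\lfloor n/m\rfloor$ disjoint blocks of size $m$, all with the same law. Now apply Pinsker's inequality.
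\end{proof}

Put $K=\log(e/p)\ge1$ and $m=\lfloor T/(30K)\rfloor$. Choose a rule $\tau$ with efficiency at least $\max\{p,12\gamma/13\}$, and write $s=s(\tau)$ and $\ell=\E\tau$. If $m=0$, this rule suffices because $\ell\ge1$. So assume $m\ge1$, which gives $m\ge T/(60K)$ and $T\ge30$. Put
\[
h=\lceil T/2\rceil,\qquad r=\lceil m/(4\ell)\rceil .
\]

\paragraph{Repeating the rule inside one trajectory.}
Extend the increments to an infinite i.i.d.\ sequence. A \emph{trial} runs $\tau$ on the next unread increments, as if they began a new process, and ends after $\min(\tau,h)$ of them. It \emph{passes} if its length is $h$ and \emph{fails} otherwise. Successive trials are i.i.d., with mean length at most $\ell$.

Run trials from $\xi_1$. If the first $r$ all fail and end before time $T$, let $\tau'$ be the time at which they end. Otherwise let $\tau'=T$. Then $\tau'$ is a rule. It is at most twice the total length of the first $r$ trials, so $\E\tau'\le2r\ell$.

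\paragraph{Successful trajectories contain failed trials.}
Let $D=\{\tau\ge h\}$. Then $\PP(D\cap A)\ge s$ and $\PP(D)\le2\ell/T\le2s/p$. The event $D$ is independent of the last $T-h$ increments. Given $D\cap A$, these increments are therefore exchangeable, with density at most $\PP(D)/\PP(D\cap A)\le e^K$. Since $T-h\ge T/3\ge10Km$, Lemma~\ref{lem:blocks} puts the conditional law of $(\xi_{h+1},\ldots,\xi_{h+m})$ within $1/\sqrt{18}<1/4$ of $\mu^{\otimes m}$.

Let $G$ be the event that the first $r-1$ trials run from $\xi_{h+1}$ have total length less than $m$. It is determined by this block of $m$ increments. On $G$ all these trials fail, because $m\le h$. Markov's inequality gives $\PP(G)\ge1-(r-1)\ell/m\ge3/4$. Hence
\[
\PP(D\cap A\cap G)\ge s/2 .
\]

\paragraph{Moving the failed trials.}
For $0\le j<r$ and $0\le k<m$, let $E_{j,k}$ be the event that $(\xi_1,\ldots,\xi_k)$ consists of exactly $j$ failed trials, the next trial passes, and $A$ occurs. These events are disjoint, and $\tau'$ succeeds on each. Note that $k+h\le T$. Exchanging the first $k$ increments with the following block of $h$ preserves both their joint law and $A$. Thus
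\[
\PP(E_{j,k})=\PP\big(D\cap A\cap\{(\xi_{h+1},\ldots,\xi_{h+k})\text{ consists of exactly }j\text{ failed trials}\}\big).
\]
For every $j<r$, on $G$ the event in braces occurs for some $k<m$. Summing over $k$ and then over $j$ gives $s(\tau')\ge rs/2$.

The rule $\tau''=\max(\tau',m)$ has $s(\tau'')\ge rs/2$ and $m\le\E\tau''\le2r\ell+m\le6r\ell$. Its efficiency is at least $Ts/(12\ell)\ge\gamma/13$. \qed

\subsection{Proof for Proposition~\ref{prop:barrier}}\label{app:barrier}

Under $\PP_\theta$, let the increments be i.i.d.\ with law $\mu_\theta(dy)=e^{\theta y-\Lambda(\theta)}\mu(dy)$.

\begin{lemma}\label{lem:tilt}
Fix a light-tailed $\mu$ and $0<\theta_1<\theta_0$. Let $x=T\Lambda'(\theta)$ with $0<\theta\le\theta_1$. As $T\to\infty$, uniformly in $\theta$,
\[
TI(\theta)\le\log(1/p)\le TI(\theta)+\theta\sqrt T+O(1).
\]
Given $A$, the law of the first $m\le T$ increments is within total variation distance $O\big(\sqrt{(1+\theta\sqrt T)\,m/T}\big)$ of $\mu_\theta^{\otimes m}$.
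\end{lemma}

\begin{proof}
We have $d\PP/d\PP_\theta=e^{-TI(\theta)-\theta(X(T)-x)}$, which gives the first inequality. For $\theta\in[0,\theta_1]$, the laws $\mu_\theta$ have uniformly integrable squares and variances bounded away from zero. By Lindeberg's theorem, $\PP_\theta(0<X(T)-x\le\sqrt T)$ is bounded away from zero for large $T$. This gives the second inequality. The density of $\PP(\cdot\mid A)$ with respect to $\PP_\theta$ is thus at most $e^{-TI(\theta)}/p\le e^{\theta\sqrt T+O(1)}$, and Lemma~\ref{lem:blocks} applies.
\end{proof}

After an affine change, $\mu$ has mean $0$ and variance $1$. As $\theta\downarrow0$, we then have $\Lambda'(\theta)\sim\theta$ and $\Lambda(\theta)\sim I(\theta)\sim\theta^2/2$. Since $p\to0$, the central limit theorem gives $x/\sqrt T\to\infty$. Since $\log(1/p)=o(T)$, Lemma~\ref{lem:tilt} shows that eventually $x<T\Lambda'(\theta')$ for each fixed $\theta'\in(0,\theta_0)$. Hence $x=T\Lambda'(\theta)$ with $\theta\to0$ and $\theta\sqrt T\to\infty$. The lemma now gives
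\[
\theta^2\sim\delta:=2L/T .
\]
Put $m=\lceil TL^{-2/3}\rceil$. Then $\delta m\ge2L^{1/3}$, and the total variation distance in the lemma is $O(L^{-1/12})$.

As $g(u)=e^{-u/8+o(u)}$ for large $u$, we can fix $U\ge200/a^2$ such that $e^{-u/4}\le a\,g(u+1)$ for all $u\ge U$. Define
\[
b(u)=\begin{cases}u/2-a,&u<U,\\ 3u/4,&u\ge U.\end{cases}
\]
Let $\tau$ be the first $t\in\{1,\ldots,m\}$ with $\sqrt\delta\,X(t)\le b(\delta t)$, and let $\tau=T$ if there is none. Below, $\beta$ is a standard Brownian motion.

\paragraph{Success probability.}
Under $\PP_\theta$, the mean and variance of $\sqrt\delta\,X(t)$ are both $(1+o(1))\delta t$, uniformly in $t$. By the invariance principle under Lindeberg's condition, $\sqrt\delta\,X(\lfloor u/\delta\rfloor)$ converges to $\beta(u)+u$ on compact intervals. The probability of stopping with $\delta t<U$ is therefore at most
\[
\PP\Big(\inf_{u\ge0}\big(\beta(u)+u/2\big)\le-a\Big)+o(1)=e^{-a}+o(1).
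\]
Hitting the barrier with $\delta t\in[2^kU,2^{k+1}U)$ requires a deviation of at least $2^kU/5$ from the mean. By Kolmogorov's inequality, this has probability at most $(50+o(1))2^{-k}/U$. The sum over $k\ge0$ is at most $a^2/2+o(1)$. The event $\{\tau=T\}$ depends only on the first $m$ increments, so
\[
s(\tau)/p=\PP(\tau=T\mid A)\ge1-e^{-a}-a^2/2-o(1).
\]

\paragraph{Survival probability.}
Let $S$ be the first time at which $\beta(u)-u/2=-a$. Its density is
\[
\frac{a}{\sqrt{2\pi u^3}}\,e^{-(a-u/2)^2/(2u)}\le ae^{a/2}\,\frac{e^{-u/8}}{\sqrt{2\pi u^3}} .
\]
We have $b(u)\ge u/2-a$ everywhere, and $S$ has a continuous law. Donsker's theorem under $\PP$ gives, uniformly for $\delta t\le U+1$,
\[
\PP(\tau\ge t)\le\PP(S\ge\delta t)+o(1)\le ae^{a/2}g(\delta t)+o(1).
\]
This is eventually at most $ae^ag(\delta t)$, since $g(\delta t)\ge g(U+1)>0$.

For $\delta t>U+1$, put $t'=\min(t-1,m)$ and $u=\delta t'$. Eventually $u\ge U$, and the exponential Markov inequality gives
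\[
\PP(\tau\ge t)\le\PP\big(\sqrt\delta\,X(t')>3u/4\big)
\le\exp\Big(-\frac{9u}{16}+t'\Lambda\big(\tfrac34\sqrt\delta\big)\Big)
=e^{-(9/32-o(1))u}\le e^{-u/4}.
\]
If $t'=t-1$, this is at most $a\,g(u+1)\le a\,g(\delta t)$. If $t'=m$, it is at most $e^{-L^{1/3}/2}$, which is eventually below $aL^{-2}$. \qed

\subsection{Proof for Corollary~\ref{cor:argmax}}

Condition on the seed and on all processes other than $i$, as in Section~\ref{app:upper}. Apply Theorem~\ref{thm:ceiling} at the level $x_i=\max_{l\ne i}X_l(T)$ and sum over $i$. The probability in question is then at most $T^{-1}\E\sum_i\tau_i\,\rho(p(x_i))$.

The variables $p(X_i(T))$ are independent and uniform on $[0,1]$. Let $V_1\le V_2$ be the two smallest. Then $p(x_i)=V_2$ for the winner and $p(x_i)=V_1$ for every other process. Using $\tau_i\le T$, $\sum_i\tau_i\le BT$ and Jensen's inequality, we get the bound
\[
(B-1)\E\rho(V_1)+\E\rho(V_2)\le(B-1)\rho(1/N)+\rho(2/N)\le(B+1)\rho(1/N).
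\]
This is the claim. \qed

\subsection{Proof for Theorem~\ref{thm:halving}(b)}

Let the schedule $(n_j)$ have budget $B'$. Fix an integer $t$ with $4T/\log B\le t\le T$, so that $t\ge4$. Put
\[
q=1-1/t,\qquad \eta=\frac{2t}{BTq^T}.
\]
We have $q^t\ge1/4$, so $q^T\ge B^{-1/2}$ and $\eta\le1$. Let an increment equal $-T$ with probability $1/t$, equal $1$ with probability $q\eta/T$, and equal $0$ otherwise. Take $x=0$. Then $A$ occurs exactly when no increment is $-T$ and some increment is $1$. Hence $p\ge q^T\eta/2=t/(BT)$.

The rule that stops at the first $-T$ has $s(\tau)=p$ and $\E\tau\le t$. Put $N=\lfloor0.97BT/t\rfloor$. For large $B$, the schedule $\lceil1.01N\,\PP(\tau\ge j)+B/100\rceil$ has budget at most $B$. By Proposition~\ref{prop:implement}, its greedy algorithm succeeds with probability greater than $0.6$. The given schedule must therefore succeed with probability at least $1/3$.

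A successful process has no increment $-T$ after step $t$. In addition, either it showed an increment $1$ by step $t$, or it is one of the $n_t$ processes queried at step $t$ and has a later increment $1$. The expected number of increments $1$ revealed by step $t$ is at most $B'\eta$. Later increments are independent of everything seen by then. Thus
\[
\frac13\le(B'+n_t)\,\eta\,q^{T-t}\le\frac{8t(B'+n_t)}{BT},
\qquad\text{so}\qquad n_t\ge\frac{BT}{24t}-B' .
\]
Summing over $\lceil4T/\log B\rceil\le t\le T$ gives
\[
2B'T\ge\frac{BT}{24}\log\frac{\log B}{5},
\]
which proves the claim for large $B$. \qed

\subsection{Proof for Theorem~\ref{thm:large}}

\paragraph{The constant.}
We have $\E\min(1,R_k)\le(\E\sqrt{R_1})^k$ and $\E\sqrt{R_1}<1$. So $H>0$, and $\PP(\zeta>k)\le\PP(R_k>1)$ decays exponentially. The Sparre Andersen identity \cite[Section XII.7]{feller}, applied to the random walk $\log R_k$, states that
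\[
\sum_{k\ge0}z^k\,\PP(\zeta>k)=\exp\Big(\sum_{k\ge1}\frac{z^k}{k}\PP(R_k>1)\Big),\qquad0\le z<1,
\]
and likewise under $\PP_\theta$. Let $z\uparrow1$, after multiplying the identity under $\PP_\theta$ by $1-z$. This gives
\[
\E\zeta=\exp\Big(\sum_k\frac{\PP(R_k>1)}k\Big),\qquad
\PP_\theta(\zeta=\infty)=\exp\Big(-\sum_k\frac{\PP_\theta(R_k\le1)}k\Big).
\]
Since $\PP(R_k>1)+\PP_\theta(R_k\le1)=\E\min(1,R_k)$, we get $H=\PP_\theta(\zeta=\infty)/\E\zeta$.

\paragraph{The relevant levels.}
Consider any sequence of levels. If $Bp<T^{-3}$, all the probabilities in the theorem tend to $0$, by Theorem~\ref{thm:ceiling} and Proposition~\ref{prop:upper}. If $Bp>T^2$, those of $\Best_{\lceil HTB\rceil}$ and $\Alg^*$ tend to $1$, since $n_T\ge B/T$. In the remaining range, $T^{-1}\log(1/p)\to I(\theta)$. As $I$ is strictly increasing, Lemma~\ref{lem:tilt} at fixed parameters on either side of $\theta$ shows that $x=T\Lambda'(\theta_T)$ with $\theta_T\to\theta$. Put $m=\lceil T^{1/3}\rceil$. By the same lemma, the first $m$ increments given $A$ are within $o(1)$ of $\mu_{\theta_T}^{\otimes m}$ in total variation.

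\paragraph{Upper bound.}
The variable $M_t/p$ is the density of the first $t$ increments given $A$, and $\mu_{\theta_T}\to\mu_\theta$ in total variation. Thus $M_t/p\to R_t$ in $L^1$ for fixed $t$. Proposition~\ref{prop:reversal} gives, for each fixed $k$,
\[
\limsup\frac{\gamma}{Tp}\le\frac1{k+1}\,\E\max_{t\le k}R_t .
\]
By reversal, $\E\max_{t\le k}R_t=\E\max_{j\le k}R_k/R_j$. Splitting at the last index $j\le k$ that minimizes $R_j$ gives
\[
\E\max_{t\le k}R_t=\sum_{j=0}^k v_j\,\PP_\theta(\zeta>k-j),\qquad v_j=\PP\Big(R_j=\min_{i\le j}R_i\Big).
\]
Here $(v_j)$ is the renewal sequence of $\zeta$, so its averages tend to $1/\E\zeta$. Letting $k\to\infty$ yields $\gamma\le(H+o(1))Tp$, which tends to $0$. Proposition~\ref{prop:upper} and \eqref{eq:elem} give the upper bound, and they do so for any budget $(1+o(1))B$.

\paragraph{Lower bound.}
The schedule has budget at most $B+B/T+1$. Let $\tau=\zeta$ if $\zeta\le m$, and $\tau=T$ otherwise. Eventually $\PP(\tau\ge t)\le\PP(\zeta\ge t)+T^{-2}$ for all $t$.

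Under $\PP_{\theta_T}$, the increments of $\log R$ have bounded variance and mean tending to $I(\theta)>0$. Kolmogorov's inequality on dyadic blocks, as in Section~\ref{app:barrier}, gives $\PP_{\theta_T}(k<\zeta<\infty)=O(1/k)$, uniformly for large $T$. Also $\PP_{\theta_T}(\zeta>k)\to\PP_\theta(\zeta>k)$ for fixed $k$. Hence
\[
s(\tau)/p=\PP_{\theta_T}(\zeta>m)+o(1)\ge\PP_\theta(\zeta=\infty)-o(1).
\]
Proposition~\ref{prop:implement} applies with $N=\lfloor BT/((1+\varepsilon)\E\zeta)\rfloor$, and $Ns(\tau)\ge(1-o(1))HTBp/(1+\varepsilon)$. Let $\varepsilon\to0$ and use \eqref{eq:elem}. \qed

\subsection{Proof for Theorem~\ref{thm:mixing}}

We follow Section~\ref{app:reversal}, with rules and words now defined on tokens. Put
\[
W_t=(Z_{T-t+1},\ldots,Z_T),\qquad\widetilde M_t=\PP(X(T)>x-2d\mid W_t).
\]
By the monotone class theorem, the joint law of two blocks separated by $d$ tokens lies between $c^{-1}$ and $c$ times the product of their laws. For $t<T$, let $k=\max(T-t-d,0)$ and $\phi_t(y)=\PP(X(k)>x-y-d)$.

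If $A$ occurs, the last $k$ increments sum to more than $x-X(t)-d$. Hence
\[
s(\tau)\le c\,\E[\phi_t(X(t));\tau>t].
\]
Conversely, if the last $t$ increments sum to $y$ and $X(k)>x-y-d$, then $X(T)>x-2d$. Hence $\widetilde M_t\ge c^{-1}\phi_t(X(T)-X(T-t))$. By stationarity, \eqref{eq:live} is replaced by
\[
s(\tau)\le c^2\,\E[\widetilde M_t;\ W_t\text{ is live}].
\]

In \eqref{eq:occupation}, bound each term with $j\le t<j+d$ by $\PP(\sigma=j)$. For $t\ge j+d$, use the prefix of $W_t$ of length $t-j-d$. It is separated from $W_j$ by $d$ tokens, so the term is at most $c\,\PP(\sigma=j)\PP(\tau>t-j-d)$. The factor $\E\tau$ is thus replaced by $d+c\,\E\tau\le(c+d)\E\tau$.

The martingale $\widetilde M$ has values in $[0,1]$ and mean $p(x-2d)$. Taking $m=T$, integrating over $\lambda$ and applying Doob's inequality gives $\gamma\le c^2(c+d)\rho(p(x-2d))$. The first bound of Proposition~\ref{prop:upper}, whose proof does not use independence of the increments, completes the proof. \qed

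\end{document}
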